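# Transferring class labels across block-missing views: parity, effective resistance, and views that cannot be estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

In block-missing multi-view data, a view may never be observed together with the class label. We ask how well its discriminant vector can be estimated through overlaps with other views. We consider two classes and a well-conditioned sub-Gaussian factor model in which every view loads on the same $r\ge 2$ factors, with $r$ fixed and canonical vectors that may be sparse. Connectedness of the design is not enough. The discriminant vector is identified throughout the model exactly when a walk of even length joins the view to a labeled view. The minimax error is a dimension term plus an effective resistance in the bipartite double cover of the overlap graph, with conductances given by an explicit nonlinear recursion. For a fixed number of views and a sparsity bound above a constant, our upper and lower bounds agree up to constant factors in the error and the sample sizes. The lower bound assumes that labels are scarce on poorly overlapped views, but no overlap is assumed to be large. In particular, without sparsity, labels pass through a $p$-dimensional intermediate view exactly when its overlaps are of larger order than $\sqrt p$, although estimating that view's own discriminant vector takes order $p$ subjects.

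## 1 Introduction

Multi-view studies rarely measure everything on everyone. In the breast cancer data analyzed by Zhang and Gaynanova (2018), 377 of 792 subjects have all four views and a subtype. When several studies are pooled, a view may be linked to the label only by a chain of overlapping views (Ghazanfar et al., 2024). The overlaps along such a chain can be much smaller than the dimension.

Zhang and Gaynanova (2018) proposed joint association and classification analysis (JACA), motivated by a model in which the views share class factors and other factors. Its semi-supervised version, ssJACA, uses a classification loss wherever a view is observed with the label, and an agreement penalty wherever two views are observed together. Their error bound covers complete data only. It leaves open the question behind the method: how much does a given pattern of overlaps reveal about the discriminant vector of a given view?

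We answer this question for two classes and a fixed number of shared factors, under Assumptions 1–3 below. Suppose that each view has $p$ variables, at most $s$ of which enter its canonical vectors. The minimax squared error for view $t$ is governed by
$$
\frac{s\log(1+p/s)}{N_t}+R_t .
$$
Here $N_t$ is the largest overlap of view $t$, and $R_t$ is an effective resistance in a network with two nodes per view. An overlap of $n_{dl}$ subjects has conductance $n_{dl}\omega_d\omega_l$, where $\omega_d\in[0,1]$ measures how much of the signal in view $d$ can be located. The weights are computed from the design through the function $x\mapsto (s/p)(e^{x/s}-1)$.

We make three contributions. First, we show that identification depends on the parity of walks, and that agreement penalties can be inconsistent even for identified targets. Second, we construct an estimator that attains the above rate, including through views that are too poorly observed to be estimated. Third, we prove a matching lower bound when labels are scarce on such views. This is the main technical step, and it reduces the experiment to a random system of parity checks among subjects. The bounds match up to a constant rescaling of the sample sizes. Their constants do not depend on the number of views $D$ when each view has a bounded number of overlaps, $s\gtrsim\log (2D)$, and the rate is below a small multiple of $D^{-2}$.

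Section 2 gives the model, the identification result and the estimator. Section 3 states the minimax bounds, Section 4 applies them to specific designs, and Section 5 discusses limitations. All proofs are in the Appendix.

### 1.1 Relation to prior work

Gao et al. (2015) found the minimax rate of sparse canonical correlation analysis with complete data. Ding et al. (2022) showed that an agreement penalty can lower prediction error in a factor model. Risebrow and Berrett (2026) obtained minimax rates for semi-supervised regression with missing covariates. Azar and Nadler (2024) studied semi-supervised sparse classification with one view; like them, we screen variables before a spectral step. These works do not treat a target view that is never labeled.

Chains of overlapping blocks appear in matrix completion and linked factor analysis (Zheng and Tang, 2024; Vinci, 2024). Those methods rely on estimating the loadings of the linking blocks. We allow these loadings to be inestimable and the within-view noise to be correlated. Li et al. (2026) identify shared latent variables from pairwise data up to an invertible map. Label transfer requires resolving such maps between views.

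Several of our tools have precedents.

- Odd cycles govern rank-one correlation completion (Ma et al., 2020). Our two-step transfer formula is of the type used with proxy variables (Kuroki and Pearl, 2014; Miao et al., 2018).
- Resistance is the variance in linear estimation from relative measurements (Barooah and Hespanha, 2007). Averaging along flows or paths is used by Evans et al. (2000) and Abbe et al. (2018).
- Sample sizes sublinear in the dimension suffice for some scalar functionals (Kong and Valiant, 2018).
- Our lower bound adapts information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). It uses the $\chi^2$ comparison of channels (Makur and Polyanskiy, 2018) and leaf removal for parity checks (Mézard et al., 2003).

To our knowledge, the weighted resistance formula and the matching bounds are new.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a matrix $A$, $\sigma_r(A)$ is its $r$th singular value and $A^+$ its pseudoinverse. The submatrix with rows $I$ is $A[I]$, and that with rows $I$ and columns $J$ is $A[I,J]$. Coordinate vectors are $f_1,f_2,\dots$. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $r,\kappa,m,\eta$ introduced below, and may change from line to line.

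## 2 Proposed methodology

### 2.1 Connection between identification and the overlap graph

Let $y\in\{-1,1\}$ be the label and $x_1,\dots,x_D\in\mathbb R^p$ the views.

**Assumption 1.** For each $d$,
$$
x_d=B_dz+\xi_d, \tag{1}
$$
where $z\in\mathbb R^r$ has mean zero and identity covariance, and $B_d$ has rank $r$. The noise $\xi_d$ has mean zero and is uncorrelated with $z$, $y$ and every $\xi_l$, $l\ne d$. The matrix $\Sigma_d=\operatorname{Cov}(x_d)$ is nonsingular.

Put $\gamma=\mathbb E(zy)$, so that $\|\gamma\|\le1$. Then
$$
\Sigma_{dl}:=\mathbb E(x_dx_l^\top)=B_dB_l^\top\quad(d\neq l),\qquad \Delta_d:=\mathbb E(x_dy)=B_d\gamma .
$$
The target is $\theta_t=\Sigma_t^{-1}\Delta_t$, which is Fisher's discriminant vector for view $t$ up to scale.

The two-class factor model of Zhang and Gaynanova (2018) is a special case, with $z$ made up of their class factor and $r-1$ other factors. They also require the class loadings to be orthogonal to the other loadings after whitening. We do not impose this restriction.

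Call the label *block* $0$ and view $d$ *block* $d$. Subjects are independent draws from one population. For each subject, a nonrandom set of at least two blocks is observed. These are the subjects that ssJACA uses. Let $n_{dl}$ be the number of subjects with both blocks $d\ne l$, and set $n_{dd}=0$. View $d$ is *labeled* if $n_{0d}>0$. The *overlap graph* joins views $d$ and $l$ if $n_{dl}>0$.

**Theorem 1.** Let Assumption 1 hold.

1. If the overlap graph has a walk of even length, possibly zero, from a labeled view to $t$, then $\theta_t$ is determined by the second moments of the observed data.
2. Suppose there is no such walk and $r\ge2$. Take any model in which $z,\xi_1,\dots,\xi_D,\epsilon$ are independent, centered, nonsingular Gaussian variables and $y=\operatorname{sign}(a^\top z+\epsilon)$ with $a\ne0$. Then another model of this form gives the observed data the same distribution but has a nonparallel $\theta_t$.

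Thus a view two steps from the labeled view can be identified while the view in between is not. Agreement penalties do not respect this structure.

**Proposition 1.** Suppose the overlap graph is connected and some view is labeled. Let $(w_d)$ minimize the unpenalized population ssJACA criterion
$$
\sum_d a_{0d}\,\mathbb E(y-x_d^\top w_d)^2+\sum_{1\le d<l}a_{dl}\,\mathbb E(x_d^\top w_d-x_l^\top w_l)^2,
$$
with any weights that are positive where $n_{dl}>0$ and zero elsewhere. Let $\Sigma_d=I$ and $B_d=(\sqrt{\rho_1}f_1,\sqrt{\rho_2}f_2)$ for all $d$, with $1>\rho_1>\rho_2>0$ and $\gamma_1,\gamma_2>0$. If $t$ is at distance $h$ from the labeled views, then
$$
w_{t1}/w_{t2}\ge(\rho_1/\rho_2)^h\,\theta_{t1}/\theta_{t2}.
$$

### 2.2 The weighted double cover

Define
$$
k=s\log(1+p/s),\qquad F(x)=\min\Big\{1,\ \frac sp\big(e^{x/s}-1\big)\Big\}.
$$
Then $F(k)=1$, and convexity gives $F(x)\le x/k$ for all $x\ge0$.

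**Definition 1 (Weights).** Fix $\lambda>0$. View $d$ is an *anchor* if $n_{dl}\ge\lambda k$ for some view $l$. Set $\omega_0=1$, set $\omega_d=1$ for anchors, and for all other views set
$$
\omega_d=F\Big(\lambda^{-1}\max_{l\ge1}n_{dl}\,\omega_l\Big). \tag{2}
$$

A maximizing $l$ is called the *parent* of $d$. Since $F(x)\le x/k$, a non-anchor with positive weight has strictly smaller weight than its parent. Hence (2) has a unique solution: $\omega_d$ is the largest value obtained by iterating (2) along a path from an anchor, or zero if there is no such path. The weights are nondecreasing in the overlaps and nonincreasing in $\lambda$.

**Definition 2 (Resistance).** The *double cover* has a node $0$ and two nodes $d^+,d^-$ for each view. It has an edge $\{0,d^+\}$ when $n_{0d}>0$. It has edges $\{d^+,l^-\}$ and $\{l^+,d^-\}$ when views $d,l$ have $n_{dl}>0$. An edge arising from blocks $d,l$ has conductance $G_{dl}=n_{dl}\omega_d\omega_l$. The effective resistance $R_t\in(0,\infty]$ is given by
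$$
R_t^{-1}=\min\Big\{\sum_{e=\{u,v\}}G_e\,\{\phi(u)-\phi(v)\}^2:\ \phi(0)=0,\ \phi(t^+)=1\Big\}. \tag{3}
$$
Finally, let $N_t=\max_{l\ge0}n_{tl}$ and
$$
\psi_t(\lambda)=k/N_t+R_t .
$$

The minimum in (3) is attained with $0\le\phi\le1$. The walk condition of Theorem 1 says that $t^+$ is connected to $0$. We use standard facts on electrical networks from Lyons and Peres (2016, Chapter 2).

### 2.3 Estimation by transport along the current

Let $m$ bound the number of other blocks that overlap any one view. One can always take $m=D$. A subject has at most $m+1$ blocks, and so belongs to at most $m^2$ pairs. By Hall's theorem, each pair $\{d,l\}$ can be given seven subsamples of its subjects, each of size $\lfloor n_{dl}/(7m^2)\rfloor$, with all subsamples disjoint.

Every sample moment below is computed on a new subsample. A pair needs at most four in Step 1, two in Step 2 and one in Step 3. The tuning constants $c_1$, $L$, $\lambda\ge L$ and $M=M_0D$ are fixed in the proofs.

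Choose $l_*$ with $n_{tl_*}=N_t$. If $l_*=0$, go to Step 3 with $\tilde y=y$.

**Step 1 (Reduction to $r$ variables).** Call view $d$ *active* if $G_{dl}\ge M$ for some view $l$. The parent of an active non-anchor maximizes $G_{dl}$, so it is active too. Construct matrices $W_d\in\mathbb R^{p\times r}$ for the active views in decreasing order of weight.

- (a) If $n_{dl}\ge Lk$ for some view $l$, maximize $\sigma_r(\widehat\Sigma_{dl}[I,J])$ over $|I|=|J|=s$. Let $W_d$ hold the $r$ leading left singular vectors of this submatrix, padded with zeros.
- (b) Otherwise let $l$ be the parent of $d$. If $n_{dl}\omega_l<\lambda s$, put $J=\{1,\dots,p\}$. If not, let $J$ index the rows of $\widehat\Sigma_{dl}W_l$ with norm at least $2c_1\sqrt{\omega_l/s}$. Compute $\widehat\Sigma_{dl}W_l$ on a new subsample, set the rows outside $J$ to zero, and divide by the operator norm to obtain $W_d$.

**Step 2 (Transport).** Delete the edges of conductance below $M$, and send a unit electrical current from $0$ to $l_*^-$. Only node $0$ and nodes of active views carry current. Orient the edges along the current, which gives an acyclic graph. Give each node $v\neq0$ that receives current the current-weighted average $\hat\beta(v)\in\mathbb R^r$ of its incoming messages:
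$$
\begin{aligned}
0\to d^+&:\quad W_d^\top\widehat\Delta_d,\\
l^-\to d^+&:\quad (W_d^\top\widehat\Sigma_{dl}W_l)\,\hat\beta(l^-),\\
d^+\to l^-&:\quad (W_d^\top\widehat\Sigma_{dl}W_l)^{+}\hat\beta(d^+).
\end{aligned}
$$
Define the surrogate label $\tilde y=x_{l_*}^\top W_{l_*}\hat\beta(l_*^-)$.

**Step 3 (Regression).** On a subsample of the pair $\{t,l_*\}$, let $\hat\theta_t$ be the least squares regression of $\tilde y$ on $x_t$ with at most $s$ nonzero coefficients.

To see why each view needs two nodes, put $H_d=W_d^\top B_d$. The value at $d^+$ estimates $H_d\gamma$, the covariance of the reduced view with the label. The value at $d^-$ estimates $H_d^{-\top}\gamma$. This defines a score whose covariance with every *other* view equals that of the label.

## 3 Minimax estimation

**Assumption 2.** For each $d$, $\Sigma_d\succeq\kappa^{-1}I$, $B_d^\top B_d\succeq\kappa^{-1}I$, and $\|a^\top x_d\|_{\psi_2}\le\kappa\|a\|$ for all $a$. The matrix $\Sigma_d^{-1}B_d$ has at most $s$ nonzero rows.

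**Assumption 3.** With $\lambda=1$, every view $d$ that is not an anchor satisfies $n_{0d}\le\max_{l\ge1}n_{dl}\omega_l$.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1 and 2. The columns of $\Sigma_d^{-1}B_d$ span the canonical vectors of view $d$, so Assumption 2 makes these vectors sparse. Taking $s=p$ removes the sparsity condition.

Assumption 3 concerns the design and is used only for the lower bound. It holds, for example, when all labeled views are anchors, whatever the other overlaps are.

**Theorem 2.** Fix $r,\kappa,m$ and $\eta\in(0,1)$. There are constants $\lambda_1\ge1$, $s_0$, $c$ and $C$ such that, if $s_0\log(2D)\le s\le p$ and $\psi_t(\lambda_1)\le c/D^2$, the estimator of Section 2.3 with $\lambda=\lambda_1$ satisfies
$$
\sup_{P\in\mathcal P}P\big\{\|\hat\theta_t-\theta_t\|^2>C\psi_t(\lambda_1)\big\}\le\eta .
$$

**Theorem 3.** Fix $m$, $r\ge2$ and $\kappa\ge\kappa_0(r)$, where $\kappa_0(r)$ is a sufficiently large constant. Put $\lambda_0=1/(16m^2)$. There are constants $s_0,c$ such that, if $s_0\log(2D)\le s\le p$ and Assumption 3 holds, every estimator $\hat\theta$ satisfies
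$$
\sup_{P\in\mathcal P}P\Big\{\min_{a\in\mathbb R}\|a\hat\theta-\theta_t\|^2\ge c\min\{\psi_t(\lambda_0),1/D\}\Big\}\ge\frac14 .
$$

The lower bound allows the best rescaling of $\hat\theta$, so it applies to the discriminant direction.

Changing $\lambda$ amounts to rescaling all sample sizes. Write $\Psi_t(\mathbf n)$ for $\psi_t(1)$ as a function of $\mathbf n=(n_{dl})$. Let $\mathcal M_t$ be the infimum of the squared errors that an estimator can guarantee with probability $4/5$ uniformly over $\mathcal P$.

**Corollary 1.** Fix $D$, $r\ge2$ and $\kappa\ge\kappa_0(r)$. There is $C=C(D,r,\kappa)$ such that, for $C\le s\le p$ and every design satisfying Assumption 3,
$$
C^{-1}\min\{1,\Psi_t(C\mathbf n)\}\le\mathcal M_t\le C\min\{1,\Psi_t(\mathbf n/C)\}.
$$

Thus, for given design proportions, the sample size needed for a given accuracy is determined up to constants.

**Remark 1.** The proof of Theorem 3 applies to every design, without Assumption 3, if $l=0$ is also allowed in the definition of an anchor and in the maximum in (2).

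## 4 Application to specific designs

The following examples are computed from Corollary 1. An overlap is called *abundant* if it exceeds $Ck$ and is large enough for its contribution to $\psi_t$ to be negligible. Rates are capped at a constant.

**A third view.** Let view 1 have abundant labels and an abundant overlap with an unlabeled view 2. By Theorem 1, $\theta_2$ is not identified. Now add $n$ unlabeled subjects who have views 1, 2 and a new view 3. This opens the path $0,1^+,3^-,2^+$. If $s=p$, then $\omega_3\asymp\min(1,n/p)$, and
$$
\mathcal M_2\asymp\frac1n+\frac p{n^2}.
$$
So $\theta_2$ becomes consistently estimable when $n\gg\sqrt p$, with no new labels. By Theorem 3, $\theta_3$ cannot be estimated consistently while $n=O(p)$.

**A chain.** Join a view with abundant labels to the target through $h$ unlabeled views, with $h$ odd and fixed. Let consecutive views share $n$ subjects. Give each end view an abundant overlap with a companion view of its own, so that both ends are anchors.

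If $s=p$ and $n\le p$, a view at distance $j$ from the nearer end has weight of order $(n/p)^j$. The middle edges dominate the resistance, and
$$
\mathcal M_t\asymp p^h/n^{h+1}.
$$
Consistent transfer is possible exactly when $n\gg p^{h/(h+1)}$.

If instead $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$, then $kF(\epsilon k)\le k(s/p)^{1-\epsilon}\to0$ as $p\to\infty$. The error stays bounded away from zero while $n$ is below a small multiple of $s\log p$. It is of order $1/n$ once $n$ exceeds a large multiple of $s\log p$.

## 5 Discussion

Under our assumptions, the value of a block-missing design can be computed from its overlap counts before any data are collected. A small overlap that changes parity can matter more than an arbitrarily large one that does not.

The results have several limits. The lower bounds concern the class $\mathcal P$. In a narrower model, such as an exact Gaussian mixture, higher moments can supply identification that second moments do not. The estimator uses $r$, $s$ and $\kappa$, and it involves subset searches unless $s=p$. We do not claim a polynomial-time estimator in the sparse case. We also do not determine the rate when Assumption 3 fails, when $r$ grows, or when some views load on only part of the factors.

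## Appendix A. Proofs of the main results

### Proof of Theorem 1

1. For a walk $d,l,j$, the rank condition gives
$$
\Sigma_{jl}\Sigma_{dl}^+\Delta_d=B_jB_l^\top(B_l^\top)^+B_d^+B_d\gamma=\Delta_j .
$$
Iterating along the even walk determines $\Delta_t$. The matrix $\Sigma_t$ is an observed moment.

2. Rotate $z$ so that $a$, and hence $\gamma$, is a nonzero multiple of $f_1$. Let $\phi=0$ on the component of node $0$ in the double cover and $\phi=1$ elsewhere. Take the matrices $A_d$ of Lemma 4. They satisfy $A_dA_l^\top=I$ for overlapping views and $A_df_1=f_1$ for labeled views.

Replace $B_d$ by $B_dA_d$, and $\operatorname{Cov}(\xi_d)$ by $\Sigma_d-B_dA_dA_d^\top B_d^\top$, which is positive definite for small $\tau$. For each subject, the Gaussian law of the observed blocks, with $a^\top z+\epsilon$ in place of $y$, is unchanged. Since $\phi(t^+)=1$, the vector $A_t\gamma$ is not parallel to $\gamma$. The claim follows because $\Sigma_t^{-1}B_t$ is injective. ∎

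### Proof of Proposition 1

Extend the weights symmetrically, with $a_{dd}=0$, and put $P_{dl}=a_{dl}/\sum_{j\ge0}a_{dj}$. The normal equations for coordinate $j\in\{1,2\}$ are
$$
w_{dj}=P_{d0}\theta_{dj}+\rho_j\sum_{l\ge1}P_{dl}w_{lj},
$$
and $\theta_d$ does not depend on $d$. Hence $w_{tj}=\theta_{tj}\mathbb E\rho_j^{T-1}$, where $T$ is the time at which the Markov chain $P$ started at $t$ hits $0$. Now use $T-1\ge h$. ∎

### Proof of Theorem 2

The constant $c$ is chosen last. Since $N_t\ge kD^2/c$, we may assume that $N_t$ exceeds $M$ and any fixed multiple of $k$.

Suppose $l_*\ge1$. Then $t$ and $l_*$ are active anchors and $G_{tl_*}=N_t$. By the triangle inequality for resistance, the resistance $R$ between $0$ and $l_*^-$ satisfies
$$
R\le R_t+1/N_t\le\psi_t(\lambda_1).
$$
The network has at most $mD$ edges. By the variational formula (3), the deletions in Step 2 lower $1/R$ by at most $mDM=mM_0D^2$. For small $c$ this is at most $1/(2R)$, so the resistance after deletion is at most $2\psi_t(\lambda_1)$.

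Put $Z=H_{l_*}^\top\hat\beta(l_*^-)$. By Lemmas 2 and 3, with probability at least $1-2\eta/3$,
$$
\|Z-\gamma\|^2\le C\psi_t(\lambda_1)\le1,\qquad \|W_{l_*}\hat\beta(l_*^-)\|\le C .
$$
Condition on Steps 1 and 2 and on this event. Then $\|\tilde y\|_{\psi_2}\le C$ and $\mathbb E(x_t\tilde y)=B_tZ$. If $l_*=0$, the same holds with $Z=\gamma$.

The vector $\tilde\theta=\Sigma_t^{-1}B_tZ$ is $s$-sparse and satisfies $\|\tilde\theta-\theta_t\|\le C\|Z-\gamma\|$. The residual $\tilde y-x_t^\top\tilde\theta$ has bounded sub-Gaussian norm and is uncorrelated with $x_t$. Let $\hat v$ be its sample cross-moment with $x_t$, and put $h=\hat\theta_t-\tilde\theta$. Optimality in Step 3 gives $h^\top\widehat\Sigma_th\le2h^\top\hat v$. As $h$ is $2s$-sparse, Lemma 1(b) yields
$$
\|h\|^2/(2\kappa)\le C\|h\|\sqrt{k/N_t}
$$
with probability at least $1-4e^{-s}\ge1-\eta/3$. The triangle inequality completes the proof. ∎

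### Proof of Theorem 3

Take $\lambda=\lambda_0$. By monotonicity of the weights, the inequality in Assumption 3 also holds at this $\lambda$. The loss equals $\|\theta_t\|^2\sin^2\angle(\hat\theta,\theta_t)$, and $\|\theta_t\|\ge c$ in all models below. It therefore suffices to separate the hypotheses in angle.

**The dimension term.** Let $z\sim N(0,I)$ and $y=\operatorname{sign}(z_1+\epsilon)$ with independent $\epsilon\sim N(0,1)$. Take independent Gaussian noise such that $\Sigma_d=I$. Put $B_d=(f_1,\dots,f_r)/2$ for $d\ne t$, and
$$
B_t=\big(\sqrt{1-\tau^2}f_1+\tau h,\ f_2,\dots,f_r\big)/2,\qquad\tau\le1/2 .
$$
Let $h$ range over a $1/2$-separated set of unit $(s-r)$-sparse vectors that vanish on the first $r$ coordinates. The sparse Varshamov–Gilbert bound gives such a set with log-cardinality at least $ck$ (see Vu and Lei, 2013). The resulting directions of $\theta_t$ are $c\tau$-separated.

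Reveal $z_1+\epsilon$ in place of $y$. Each subject is then Gaussian with covariance at least $3I/4$. Between two hypotheses this covariance changes by at most $C\tau$ in Frobenius norm, and only for the at most $mN_t$ subjects with view $t$. The Kullback–Leibler divergences are thus at most $CN_t\tau^2$. Fano's inequality with $\tau^2=c\min(1,k/N_t)$ gives the lower bound $c\min(1,k/N_t)$.

If $t$ is not an anchor, then $N_t<\lambda k$ and we are done. So assume that $t$ is an anchor. It remains to prove the lower bound $c\min(R_t,1/D)$.

**Cores.** Let $\phi$ attain the minimum in (3), and take $A_d$ and $\delta_{dl}$ from Lemma 4. The two hypotheses correspond to the parameter values $\tau$ and $0$.

Let $z$ be uniform on the sphere of radius $\sqrt r$, and put $\rho=1/(4r)$. Given $z$, draw independently a label $w_0=y$ and *cores* $w_d\in\{-1,1\}^r$ with
$$
P(y\mid z)=\tfrac12(1+\rho yz_1),\qquad P(w_d\mid z)=2^{-r}(1+\rho\,w_d^\top A_dz). \tag{4}
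$$
Each core is marginally uniform, $\mathbb E(w_d\mid z)=\rho A_dz$, and $\gamma=\rho f_1$.

**Views.** For an anchor, let $x_d$ be $w_d$ followed by $p-r$ independent uniform signs. Thus $\theta_t$ is $\rho^2A_tf_1$ padded with zeros, and its directions under the two hypotheses are $c\tau$-separated.

Call the other views *hidden*. Divide the $p$ coordinates into $r$ groups of size at least $\lfloor p/r\rfloor$, and let $\iota(j)$ be the group of coordinate $j$. Put $\nu=s/(2p)$. Draw independent parameters $u_{dj}$, common to all subjects, equal to $0$ with probability $1-\nu$ and to each of $\pm1$ with probability $\nu/2$. Given everything else, the coordinates of a hidden view are independent signs with means
$$
u_{dj}\,w_{d,\iota(j)}/\sqrt s .
$$
Write this mean vector as $U_dw_d$.

By Chernoff's bound and $s\ge s_0\log(2D)$, the following event has probability at least $7/8$: every hidden view has at most $s$ nonzero $u_{dj}$, and at least $s/(8r)$ in each group. On this event, $I/(8r)\preceq U_d^\top U_d\preceq I$. For fixed $u$, conditional independence given $z$ yields (1) with
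$$
B_d=\rho U_dA_d,\qquad\Sigma_d=U_dU_d^\top+\operatorname{diag}(1-u_{dj}^2/s)\succeq I/2 .
$$
The matrix $\Sigma_d^{-1}B_d$ vanishes on rows with $u_{dj}=0$. The vector $U_dw_d$ has norm at most $\sqrt r$, and Hoeffding's lemma applies to $x_d-U_dw_d$ given $w_d$. The anchors also satisfy Assumption 2. So on this event both models lie in $\mathcal P$ when $\kappa\ge\kappa_0(r)$.

**Testing.** Let $\bar P_\tau$ and $\bar P_0$ be the laws of all data after averaging over $u$. Theorem 4 and Lemma 4 give
$$
\mathrm{KL}(\bar P_\tau\|\bar P_0)\le C\tau^2(R_t^{-1}+D).
$$
With $\tau^2=c\min(R_t,1/D)$, Pinsker's inequality bounds the total variation distance by $1/4$. Every test then has average error at least $3/8$. Removing the exceptional values of $u$ costs at most $1/8$. Applying this to the test that picks the direction closer to $\hat\theta$ proves the theorem. ∎

### Proof of Corollary 1

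The definitions give $\psi_t(\lambda)=\Psi_t(\mathbf n/\lambda)/\lambda$, and $\Psi_t$ is nonincreasing in each overlap. Apply Theorems 2 and 3 with $m=D$ and $\eta=1/5$. If $\psi_t(\lambda_1)>c/D^2$, use $\hat\theta=0$ and $\|\theta_t\|\le C$. ∎

## Appendix B. Supporting theorems and lemmas

**Lemma 1.** Let $(\zeta_i,\zeta_i')\in\mathbb R^a\times\mathbb R^b$, $i\le n$, be independent copies of a pair of vectors whose unit linear forms have sub-Gaussian norm at most $K$. Let $E=n^{-1}\sum_i\zeta_i\zeta_i'^\top-\mathbb E\zeta_1\zeta_1'^\top$.

- (a) For $u>0$, with probability at least $1-2e^{-u}$, we have $\|E\|\le CK^2(\sqrt h+h)$, where $h=(a+b+u)/n$.
- (b) If $a,b\le p$ and $n\ge k$, then with probability at least $1-2e^{-s}$ all submatrices of $E$ with at most $2s$ rows and $2s$ columns have norm at most $CK^2\sqrt{k/n}$.

*Proof.* A product of two sub-Gaussian variables is sub-exponential, whatever their dependence. Part (a) follows from Bernstein's inequality and $1/4$-nets of sizes $9^a$ and $9^b$ (Vershynin, 2018, Chapters 2 and 4). For (b), take a union bound over at most $e^{Ck}$ submatrices. ∎

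**Lemma 2.** There are constants $c_0,c_1,L$ such that, if $M_0,\lambda,s_0$ are large enough and $s\ge s_0\log(2D)$, then with probability at least $1-\eta/3$ every active view satisfies
$$
\|W_d\|\le1,\qquad\sigma_r(H_d)\ge c_0\sqrt{\omega_d}.
$$

*Proof.* Every pair used has $n_{dl}\ge\min(M,Lk)$, so its subsamples have size at least $n_{dl}/(14m^2)$. In this proof, $c$ and $C$ do not depend on $\lambda$ or $M_0$.

Let $S_d$ be a set of $s$ rows containing the support of $\Sigma_d^{-1}B_d$. We have $\|B_d\|^2\le\|\Sigma_d\|\le C$ and
$$
B_d[S_d]^\top(\Sigma_d^{-1}B_d)[S_d]=B_d^\top\Sigma_d^{-1}B_d\succeq cI .
$$
Hence $\sigma_r(B_d[S_d])\ge b$ for a constant $b>0$.

*Case (a).* We have $\sigma_r(\Sigma_{dl}[S_d,S_l])\ge b^2$. For large $L\geq 1$, Lemma 1(b) bounds the error on all $s\times s$ submatrices by $b^2/4$, with probability at least $1-2e^{-s}$. Let $W'$ hold the selected right singular vectors. Then
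$$
\sigma_r(H_dB_l^\top W')=\sigma_r(W_d^\top\Sigma_{dl}W')\ge b^2/2 .
$$
So $\sigma_r(H_d)\ge c_0$ for a constant $c_0$, which we now fix. Put $c_1=c_0b/6$.

*Case (b).* Condition on the earlier steps, and suppose the conclusion holds for the parent $l$. Put $n=n_{dl}<Lk$ and $a=n\omega_l/(\lambda s)$. The inequalities $e^a-1\le ae^a$ and $F(x)\le x/k$ give
$$
\omega_d=F(as)\le(L/\lambda)\,\omega_l\min(1,ne^a/p). \tag{5}
$$
We claim that, with probability at least $1-2e^{-s}$,
$$
\sigma_r(B_d[J])\ge b/2,\qquad|J|\le C(n+pe^{-a}). \tag{6}
$$
This is immediate if $a<1$.

For $a\ge1$, write the screening matrix as $B_dH_l^\top+E$, and put $x=c_1\sqrt{\omega_l/s}$. For a fixed set $I$ of $s$ rows, apply Lemma 1(a) with $u=(a+1)s$, so that $h\le C\omega_l/\lambda$. For large $\lambda$ this gives
$$
P\{\|E[I]\|_F\ge x\sqrt s\}\le e^{-as}. \tag{7}
$$
Outside this event for $I=S_d$, the screening rule gives $\|B_d[S_d\setminus J]H_l^\top\|_F\le3x\sqrt s$. Thus $\|B_d[S_d\setminus J]\|_F\le3c_1/c_0=b/2$, which proves the first part of (6).

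Call a row *noisy* if its norm in $E$ is at least $x$. By (7), the expected number of sets of $s$ noisy rows is at most $(epe^{-a}/s)^s$. Any $q\ge s$ noisy rows contain at least $(q/s)^s$ such sets. By Markov's inequality, there are fewer than $\max(s,e^2pe^{-a})$ noisy rows with probability at least $1-e^{-s}$.

Every other row in $J$ has norm at least $x$ in $B_dH_l^\top$. There are at most $C/x^2\le Cs/\omega_l\le Cn$ such rows. Since $s\le n$, this proves (6).

Now condition on $J$, and let $V$ be the matrix computed on the new subsample before normalization. The $r\times r$ matrix $V^\top B_d$ has mean $H_lB_d[J]^\top B_d[J]$, whose least singular value is at least $c_0b^2\sqrt{\omega_l}/4$. Its mean squared deviation is at most $C/n$. Since $n\omega_l\ge G_{dl}\ge M$, Chebyshev's inequality gives $\sigma_r(V^\top B_d)\ge c\sqrt{\omega_l}$ with probability at least $1-C/M$.

By Cauchy–Schwarz and Lemma 1(a), with $u$ equal to the subsample size, the sample moments on this same subsample satisfy
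$$
\|V\|^2\le\|\widehat\Sigma_d[J,J]\|\,\|W_l^\top\widehat\Sigma_lW_l\|\le C(1+|J|/n)
$$
with probability at least $1-C/M$. Combining these bounds with (5) and (6),
$$
\sigma_r(H_d)^2\ge c\,\omega_l\min(1,ne^a/p)\ge(c\lambda/L)\,\omega_d\ge c_0^2\omega_d
$$
for large $\lambda$. The induction thus closes with the same $c_0$. The total failure probability is at most $D(2e^{-s}+C/M)\le\eta/3$. ∎

**Lemma 3.** Condition on matrices $W_d$ satisfying Lemma 2. Let $R'<\infty$ be the resistance between $0$ and $l_*^-$ after the deletions in Step 2. If $M_0$ is large enough, then with probability at least $1-\eta/3$,
$$
\|H_{l_*}^\top\hat\beta(l_*^-)-\gamma\|^2\le CR' .
$$

*Proof.* The retained edges satisfy $\sum_e1/G_e\le m/M_0\le 1$. Define
$$
Z(0)=\gamma,\qquad Z(d^+)=H_d^{-1}\hat\beta(d^+),\qquad Z(l^-)=H_l^\top\hat\beta(l^-).
$$
In these coordinates, the message on an edge $e$ leaving $0$ is $\gamma$ plus a centered error with second moment at most $C/G_e$.

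For $e=\{d^+,l^-\}$, put
$$
\Xi_e=H_d^{-1}W_d^\top(\widehat\Sigma_{dl}-\Sigma_{dl})W_lH_l^{-\top}.
$$
These matrices are independent and centered, and $\mathbb E\|\Xi_e\|^2\le C/G_e$ by Lemma 2. A message from $l^-$ to $d^+$ multiplies $Z$ by $I+\Xi_e$. When $\|\Xi_e\|\le1/2$, a message in the other direction multiplies it by $(I+\Xi_e)^{-1}$.

For the analysis, replace the latter multiplier by $I$ when $\|\Xi_e\|>1/2$. This changes the output with probability at most $C\sum_e1/G_e\le\eta/6$. Each multiplier now has the form $I+\Xi_e'$, where $\|\Xi'_e\|\le2\|\Xi_e\|$ and either $\Xi_e'=\Xi_e$ or $\|\Xi_e'+\Xi_e\|\le2\|\Xi_e\|^2$. Hence
$$
\|\mathbb E\Xi_e'\|\le C/G_e,\qquad\mathbb E\|\Xi_e'\|^2\le C/G_e .
$$

Let $\zeta_e$ be the message on $e$ minus the value of $Z$ at its tail. From a node $v$, walk backward to $0$, choosing incoming edges in proportion to their currents. Let $q_e^v$ be the probability that this walk uses $e$. Unrolling the averages gives
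$$
Z(v)-\gamma=\sum_eq_e^v\zeta_e .
$$
Order the edges by a topological order of their tails. The value at the tail of $e$ then depends only on earlier edges. Split each $\zeta_e$ into its conditional mean and a martingale difference. With $\mu=\max\{1,\max_v\|Z(v)\|_{L^2}\}<\infty$, we get
$$
\|Z(v)-\gamma\|_{L^2}\le C\mu\Big\{\sum_e\frac{q_e^v}{G_e}+\Big(\sum_e\frac{(q_e^v)^2}{G_e}\Big)^{1/2}\Big\}\le2C\mu\Big(\sum_e\frac{(q_e^v)^2}{G_e}\Big)^{1/2},
$$
where the last step uses Cauchy–Schwarz.

As $q_e^v\le1$, the right side is at most $\mu/2$ for large $M_0$. Hence $\mu\le2$. For $v=l_*^-$, conservation of current shows that $q_e^v$ is the current through $e$. The last sum is then the energy of the unit current, which is $R'$. Markov's inequality finishes the proof. ∎

**Lemma 4.** Let $r\ge2$ and $0\le\tau\le1/2$. Let $\phi$ map the nodes into $[0,1]$, with $\phi(0)=0$ and $\phi(t^+)=1$. Define
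$$
A(a,b)=\exp(af_2f_1^\top-bf_1f_2^\top),\qquad A_d=A\big(\tau\phi(d^+),\tau\phi(d^-)\big),
$$
and put $\delta_{dl}=\|A_dA_l^\top-I\|$ and $\delta_{0d}=\|A_df_1-f_1\|$. Then $\|A_d\|,\|A_d^{-1}\|\le2$ and $\sin\angle(A_tf_1,f_1)\ge c\tau$. Moreover,
$$
\delta_{0d}\le C\tau\phi(d^+),\qquad\delta_{dl}\le C\tau\big(|\phi(d^+)-\phi(l^-)|+|\phi(l^+)-\phi(d^-)|\big).
$$
In particular, if $\phi$ attains (3), then $\sum_{0\le d<l}G_{dl}\delta_{dl}^2\le C\tau^2/R_t$.

*Proof.* On $[0,1/2]^2$ the exponent has norm at most $1/2$ and $A$ is Lipschitz. The bounds on $\delta$ follow from the exact identities $A(a,b)A(b,a)^\top=I$ and $A(0,b)f_1=f_1$. The angle bound follows from
$$
A(a,b)f_1=\cos(\sqrt{ab})\,f_1+a\,\frac{\sin\sqrt{ab}}{\sqrt{ab}}\,f_2 ,
$$
where the ratio is read as $1$ when $ab=0$. ∎

**Lemma 5.** For a set $V$ of at most $m+1$ blocks, let $Q_\tau^V$ be the law of $(w_d)_{d\in V}$ in (4). This law is invariant under a simultaneous change of all signs, and
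$$
\mathrm{KL}(Q_\tau^V\|Q_0^V)\le C\sum_{d<l;\ d,l\in V}\delta_{dl}^2 .
$$

*Proof.* Invariance follows from the symmetry of $z$. Put $a_0=yf_1$ and $a_d=A_d^\top w_d$. The density relative to the uniform law is
$$
\mathbb E_z\prod_{d\in V}(1+\rho a_d^\top z)\ge2^{-|V|}.
$$
By polar decomposition and Wick's formula, each mixed moment of $z$ is a constant times a sum over pairings. So the density is a fixed polynomial in the bounded quantities $a_d^\top a_l$ with $d\ne l$. Each of them changes by at most $r\delta_{dl}$ between the hypotheses. Now use $\mathrm{KL}\le\chi^2$. ∎

**Lemma 6.** Consider two hypotheses about a finite random input, which is observed through conditionally independent channels with finite outputs. Suppose one channel $K$ is replaced by a channel $K'$ such that
$$
\chi^2(\mu K\|\mu'K)\le\chi^2(\mu K'\|\mu'K')\quad\text{for all input laws }\mu,\mu' .
$$
Then the Kullback–Leibler divergence between the two laws of all outputs does not decrease.

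*Proof.* Differentiation in $v$ verifies the identity
$$
\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-v)P+vQ\big)\frac{dv}v .
$$
Thus the assumed inequality also holds for $\mathrm{KL}$. Apply it to the conditional laws of the input given the other outputs, and use the chain rule. ∎

**Theorem 4.** The mixtures constructed in the proof of Theorem 3 satisfy
$$
\mathrm{KL}(\bar P_\tau\|\bar P_0)\le C\sum_{0\le d<l}n_{dl}\,\omega_d\omega_l\,\delta_{dl}^2+CD\tau^2 .
$$

*Proof.* Let $n_d$ be the number of subjects with hidden view $d$, and put $X_d=\lambda^{-1}\max_{l\ge1}n_{dl}\omega_l<k$. Every subject has at least two blocks. Together with Assumption 3, this gives
$$
n_d\le\bar n:=m\lambda k,\qquad n_{dl}\omega_l\le\lambda X_d\ \ (l\ge0),\qquad\omega_d=\frac sp\big(e^{X_d/s}-1\big)\le\frac{X_d}k. \tag{8}
$$

*1. Replacing variables by parity checks.* After averaging over $u$, the data columns of the hidden views are independent given all cores. Column $(d,j)$ is the output of a channel $K$ with input $v=(w_{i,d,\iota(j)})_i\in\{-1,1\}^{n_d}$, where $i$ indexes subjects. Write $v_T=\prod_{i\in T}v_i$. The output density relative to the uniform law is
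$$
1+\nu\sum_Ts^{-|T|/2}v_Tx_T ,
$$
where $T$ ranges over nonempty sets of even size. This density is at least $1-\nu\ge1/2$, because $u_{dj}=0$ with probability $1-\nu$. Parseval's identity therefore gives
$$
\chi^2(\mu K\|\mu'K)\le\sum_T\pi_T(\mathbb E_\mu v_T-\mathbb E_{\mu'}v_T)^2,\qquad\pi_T=2\nu^2s^{-|T|}. \tag{9}
$$
Since $n_d\le k$, we have $\sum_T\pi_T\le2\nu^2(e^{k/s}-1)=\nu<1$.

Let $K'$ output $(T,v_T)$ with probability $\pi_T$, and nothing otherwise. Its $\chi^2$ divergence is the sum in (9) with each term divided by $1-(\mathbb E_{\mu'}v_T)^2$. By Lemma 6, we may replace $K$ by $K'$ in every column.

Call a column that outputs a set $T$ a *check* on $T$. Checks and subjects form a random bipartite graph. This graph is independent of the cores and has the same law under both hypotheses. Distinct columns choose their sets independently, and
$$
p\,\pi_T\le s^{2-|T|}/p . \tag{10}
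$$
It suffices to bound the expected divergence given the graph.

*2. Removing uninformative checks.* Call a subject a *source* if it has the label or an anchor view. Suppose a non-source belongs to exactly one check. Changing the signs of all its cores preserves both laws, by Lemma 5. It flips the value of that check and changes no other observation. That value is therefore uniform and independent of the other observations under both hypotheses, so the check can be deleted without changing the divergence.

Repeat until every non-source belongs to no check or to at least two. Let $V_i$ consist of the label and anchor blocks of subject $i$, together with the hidden views in which it still has a check. The remaining informative observations are functions of the independent vectors $(w_{i,d})_{d\in V_i}$. Data processing and Lemma 5 give
$$
\mathrm{KL}(\bar P_\tau\|\bar P_0)\le C\sum_i\sum_{d<l}P(d,l\in V_i)\,\delta_{dl}^2 . \tag{11}
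$$

*3. Components that are trees.* For a hidden view $d$ of subject $i$, define a *witness* for $(i,d)$ recursively. It consists of a check of view $d$ containing $i$ and, for each other non-source $i'$ in that check, a witness for $(i',d')$ for some hidden view $d'$. All its checks must be distinct.

Suppose the component of $i$ in the original graph is a tree. Then every hidden $d\in V_i$ has a witness, found by following surviving checks away from $i$. Witnesses found in this way for two different views use disjoint checks.

A possible witness occurs with probability equal to the product of its $\pi_T$. We show by induction on the maximal height that these products sum to at most $\omega_d$. Let $b_{i'}$ be the sum of $\omega_l$ over the blocks of subject $i'$. It is at least $1$ for a source. For a non-source, it bounds the sum over witnesses of smaller height. By (8),
$$
\sum_{i'\text{ with view }d}b_{i'}=\sum_{l\ne d}n_{dl}\omega_l+n_d\omega_d\le2m\lambda X_d\le X_d .
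$$
Dropping distinctness and using (10), the sum over witnesses for $(i,d)$ is at most
$$
\sum_{T\ni i,\,|T|\ge2}\frac{s^{2-|T|}}p\prod_{i'\in T\setminus\{i\}}b_{i'}\le\frac sp\sum_{j\ge1}\frac{(X_d/s)^j}{j!}=\omega_d .
$$
This completes the induction. Probabilities multiply over disjoint witnesses, and the label and anchors have weight one. So for any two blocks $d,l$ of subject $i$,
$$
P(d,l\in V_i\text{ and the component of }i\text{ is a tree})\le\omega_d\omega_l . \tag{12}
$$

*4. Components with a cycle.* Put $a=\bar n/s$. By (10), the expected number of checks of a given view that contain two given subjects is at most $e^a/p$. For three given subjects it is at most $e^a/(ps)$. Define
$$
\alpha=(m+1)\frac sp(a+a^2)e^a .
$$
Since $a+a^2\le2(e^a-1)$ and $2\bar n\le k$,
$$
\alpha\le2(m+1)F(2\bar n)\le4m(m+1)\lambda\le\tfrac12 .
$$
In a first-moment count of paths with distinct checks, each step from a subject through a check to another subject contributes a factor of at most $(m+1)\bar ne^a/p\le\alpha$.

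A subject in a component with a cycle is joined to that cycle by a path, possibly empty. The path meets the cycle at a subject or at a check. To count cycles through $h\ge2$ subjects with such a meeting point, choose the view of the closing check, a starting subject with that view, and $h-1$ steps. Then choose the closing check. If the path meets the cycle at this check, also choose the third member through which it arrives. The expected count is at most
$$
D\,\bar n\,\alpha^{h-1}\Big(\frac{e^a}p+\frac{\bar ne^a}{ps}\Big)\le D\alpha^h .
$$
The rest of the path contributes at most $\sum_{j\ge0}\alpha^j\le2$. Hence the expected number of subjects in components with a cycle is at most $2D\sum_{h\ge2}\alpha^h\le D$.

By Lemma 4, each such subject contributes at most $C\tau^2$ to (11). By (12), the other subjects contribute at most $C\sum_{d<l}n_{dl}\omega_d\omega_l\delta_{dl}^2$ in total. ∎
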